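# Cascaded Local Polynomial Regression: Minimax Recovery of Context-Specific Response Curves without Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-aware local polynomial regression models a response as $Y=m_C(Z)+\varepsilon$, with Euclidean covariates $Z$ and a context $C$ such as a location or a network node. In spatial and network data the covariates are often a function of the context, so each curve $m_c$ is observed at a single point. We show that the whole curve can still be recovered, and we find the minimax rate. Suppose that $m_c$ is analytic on a strip of half-width $R$ and $\alpha$-Hölder in $c$, and that the covariate field has roughness exponent $\nu<\alpha$. With $n$ contexts, the minimax error for $m_c(Z(c)+t)$ is, up to powers of $\log\log n$,

$$(\log n)^{-\kappa},\qquad \kappa=\frac{\log\coth(\pi|t|/4R)}{\log\{\alpha/(\alpha-\nu)\}}.$$

The exponent does not depend on the noise level or the dimension of the context space, and averaging over contexts does not improve it. We also determine the minimax rate for every derivative and interaction. The exponent for order $k$ decays like $(1-\nu/\alpha)^k$ and never vanishes. A cascade of local polynomial fits attains these rates, whereas any single well-conditioned fit is inconsistent beyond order $\alpha/\nu$.

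## 1. Introduction

Local polynomial regression (LPR) estimates a regression function and its derivatives by weighted least squares near a point of interest (Fan and Gijbels, 1996). Shulman (2026) introduced Generalized Context-Aware LPR (GC-LPR), which fits a polynomial in covariates $Z$ while a possibly non-Euclidean context $C$ shapes the weights. Its underlying target is the context-specific response curve $m_{c^\star}(\cdot)$. The theory in that paper covers a context-smoothed mean $m_W$ and leaves the curve itself open.

If every small neighborhood of $c^\star$ contains a wide range of covariate values, one can close this gap by shrinking the context bandwidth. Such *overlap* often fails. An airport has one centrality score, and a location has one elevation. When $Z=Z(c)$ is a continuous function of the context, narrowing the context also removes the variation in $Z$, and there are no data near $(c^\star,z)$ unless $z=Z(c^\star)$. We ask how much of $m_{c^\star}$ can then be learned.

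A scaling argument suggests that little can be. In a context window of radius $h$, the covariate moves by about $h^\nu$, so the $k$th Taylor term of $m_{c^\star}$ has size $h^{k\nu}$. The change of context contributes $h^\alpha$. At every bandwidth, then, the terms of order $k>\alpha/\nu$ are hidden. Proposition 3 confirms this for a single well-conditioned fit.

Combining scales removes the barrier. We estimate the slope at all contexts on a very fine scale, regress these slopes on $Z$ on a coarser scale, and repeat. Each step turns an error $\delta$ into $\delta^{1-\nu/\alpha}$. Our main technical result, Lemma 2, shows that this loss must be paid at every step, even when the number of steps grows with $n$. It gives the minimax rate for derivatives of all orders (Theorem 1).

It follows that $n$ contexts reveal about $\log\log n/\log\{\alpha/(\alpha-\nu)\}$ Taylor coefficients. Our main result, Theorem 2, turns this count into the exact minimax exponent for the whole response curve. The sections below fix notation, define the estimator, review earlier work, state the theory, and verify its assumptions for Gaussian fields and nested categories.

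## 2. Background and Notation

### 2.1 Local Polynomial Regression

We use standard notation for multi-indices $\gamma,\lambda,\mu\in\mathbb N_0^d$. The order $\lambda\le\gamma$ is coordinatewise, $e_1,\dots,e_d$ are the unit vectors, and $e_0=0$. Scalar functions act on vectors coordinatewise, and $\partial^\gamma$ always refers to the covariate. The local polynomial basis is $r_p(x)=(x^\mu)_{|\mu|\le p}\in\mathbb R^M$, where $M=\binom{p+d}{d}$.

### 2.2 Context-Aware Kernels

GC-LPR at $(z,c^\star)$ minimizes

$$\sum_i\big(Y_i-r_p(Z_i-z)^\top\beta\big)^2\,K_0\big(H^{-1}(Z_i-z)\big)\,W(c^\star,C_i),$$

where $K_0$ is a Euclidean kernel and $W$ is a context weight. For fixed $W$ and $H\to0$, the intercept targets

$$m_W(z)=\mathbb E[YW\mid Z=z]\,/\,\mathbb E[W\mid Z=z].$$

If $Z$ is a function of $C$, changing $z$ in this formula changes which contexts are averaged. Thus $m_W$ mixes the effect of the covariate with that of the context.

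## 3. Cascaded Context-Aware LPR

### 3.1 Modeling Convention: One Observation per Context

Let $(\mathcal C,\rho)$ be a metric space with $n$ points, for example a graph with rescaled shortest-path distance. Write $B(c,h)$ for its closed balls. We observe a covariate field $Z:\mathcal C\to\mathbb R^d$ and

$$Y(c)=m_c(Z(c))+\varepsilon(c),\qquad \mathbb E\varepsilon=0,\qquad \operatorname{Cov}(\varepsilon)\preceq\sigma^2I_n. \tag{1}$$

The field $Z$ is fixed or conditioned on. The errors may be dependent.

Fix $\alpha\in(0,1]$ and $R>0$. For $g:\mathcal C\to\mathbb R$, put $[g]=\max_{c\ne c'}|g(c)-g(c')|/\rho(c,c')^\alpha$. We use two classes.

- The **smooth class** $\mathcal M_s$ consists of the $m$ with $m_c\in C^s(\mathbb R^d)$ such that, for all $|\lambda|\le s$ and $z\in\mathbb R^d$,
$$|\partial^\lambda m_c(z)|\le1,\qquad |\partial^\lambda m_c(z)-\partial^\lambda m_{c'}(z)|\le\rho(c,c')^\alpha.$$
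- The **analytic class** $\mathcal A$ consists of the $m$ for which $m_c$ is holomorphic on $\Omega=\{z\in\mathbb C^d:\max_l|\operatorname{Im}z_l|<R\}$, is real on $\mathbb R^d$, and satisfies, for all $z\in\Omega$,
$$|m_c(z)|\le1,\qquad |m_c(z)-m_{c'}(z)|\le\rho(c,c')^\alpha.$$

Cauchy's estimates give $\mathcal A\subset s!\max(1,R^{-s})\,\mathcal M_s$.

Our targets are the local derivatives and the shifted responses,

$$g_\gamma(c)=(\partial^\gamma m_c)(Z(c)),\qquad \tau_{t,\omega}=\sum_c\omega(c)\,m_c(Z(c)+t),$$

where $\omega$ is a probability vector on $\mathcal C$. A point mass at $c^\star$ gives the point target $m_{c^\star}(z)$ at $z=Z(c^\star)+t$. Uniform weights give the average response after shifting every covariate by $t$.

For a target $\tau$ and a class $\mathcal F$, define

$$\mathcal R_n(\tau,\mathcal F)=\inf_{\hat\tau}\sup\big\{\mathbb E(\hat\tau-\tau)^2\big\}^{1/2}.$$

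The infimum is over all estimators. The supremum is over $m\in\mathcal F$ and the error laws in (1).

### 3.2 Estimator

Let $\nu_1,\dots,\nu_d\in(0,\alpha)$ be the roughness exponents of the coordinates of $Z$, as specified in Section 5.1. Put $\nu_0=0$ and $\nu_*=\min_{l\ge1}\nu_l$, and fix a degree $p$ with $(p+1)\nu_*\ge\alpha$.

Given $y\in\mathbb R^{\mathcal C}$ and a context bandwidth $h$, minimize at each $c$

$$\sum_{c'\in B(c,h)}\big(y(c')-r_p(Z(c')-Z(c))^\top\beta\big)^2.$$

Let $(D_{l,h}y)(c)$ be the fitted coefficient $\hat\beta_{e_l}$. Thus $D_{0,h}$ returns local intercepts and $D_{l,h}$, $l\ge1$, returns local slopes. This is GC-LPR with a window kernel on the context and a flat Euclidean kernel.

Starting from a bandwidth $h_0\le1$, set

$$\theta_\lambda=\prod_{l=1}^d\Big(1-\frac{\nu_l}{\alpha}\Big)^{\lambda_l},\qquad h_\lambda=h_0^{\theta_\lambda},\qquad\text{so that}\quad h_{\lambda+e_l}^\alpha=h_\lambda^{\alpha-\nu_l}. \tag{2}$$

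Along any increasing lattice path from $0$ to $\gamma$, the **cascade** computes

$$\tilde g_0=Y,\qquad \tilde g_{\lambda+e_l}=D_{l,h_\lambda}\tilde g_\lambda,\qquad \hat g_\gamma=D_{0,h_\gamma}\tilde g_\gamma. \tag{3}$$

The degree $p$ stays fixed however large $|\gamma|$ is. The intermediate fields $\tilde g_\lambda$ may be very noisy, and the later fits average this noise.

**Example (Brownian roughness).** Let $d=1$, $\alpha=1$ and $\nu=1/2$. The third derivative is obtained by taking local linear slopes at bandwidths $h_0,h_0^{1/2},h_0^{1/4}$, followed by a local linear intercept at $h_0^{1/8}$.

### 3.3 Extension to the Whole Curve

The map $\varphi(w)=\tanh(\pi w/4R)$ sends $\Omega$ biholomorphically onto the unit polydisc. Take

$$h_0=n^{-1/(2\alpha+q)},\qquad \Gamma_n=\big\{\gamma:\ \theta_\gamma\ge(\log\log n)^3/\log n\big\},$$

where $q$ is the context dimension from Assumption 1. Let $a_{\gamma\lambda}$ be the coefficient of $u^\gamma$ in the power series of $\{\varphi^{-1}(u)\}^\lambda$. We estimate the shifted response by

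$$\hat\tau_{t,\omega}=\sum_c\omega(c)\sum_{\gamma\in\Gamma_n}\varphi(t)^\gamma\sum_{\lambda\le\gamma}a_{\gamma\lambda}\frac{\hat g_\lambda(c)}{\lambda!}. \tag{4}$$

## 4. Related Work

### 4.1 Product Kernels and Varying Coefficients

Kernel regression with mixed or metric-valued predictors (Racine and Li, 2004; Schafgans and Zinde-Walsh, 2026) estimates the regression function on the support of the design. Our main target lies off that support.

Varying coefficient models (Hastie and Tibshirani, 1993) and geographically weighted regression (Brunsdon et al., 1996) are linear in the covariates. Their classical theory assumes nondegenerate covariates at each index value. Using several bandwidths is an established idea there, in two-step estimation (Fan and Zhang, 1999) and in multiscale geographically weighted regression (Fotheringham et al., 2017). In those methods the bandwidths reflect unequal smoothness of the coefficients. Here several scales arise although all derivatives are equally smooth in the context.

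### 4.2 Spatial Confounding and Positivity

Paciorek (2010) stressed that an exposure must vary on finer scales than a confounder. For a constant slope, Bolin and Wallin (2024) study generalized least squares under infill asymptotics. Datta and Stein (2025) characterize consistent estimability between Gaussian fields, using local differencing. Huang (2026) gives a minimax rate with a resolution floor in a spectral model. At first order, our cascade is local differencing followed by smoothing. The new behavior concerns nonlinear responses.

Gilbert et al. (2021) treat nonlinear spatial effects, including shifts, under positivity assumptions. Zhang et al. (2024) relax positivity by integrating derivative effects, under a structural condition that holds for additive confounding and with some variation of the treatment given the confounders. Model (1) has neither additivity nor such variation.

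### 4.3 Rough Paths and Analytic Continuation

The closest precursor of our upper bound comes from rough path theory. Hairer and Pillai (2013) use Hölder roughness to bound the derivative of a controlled path by a power of the size of the path. Cass et al. (2015) apply this level by level to expansions of finite order. Lemma 1(ii) is a least-squares form of their mechanism.

Re-expanding a Taylor series in a conformal variable is classical; see Costin and Dunne (2022). Extrapolating an analytic function from noisy values on an interval has a power-law error (Demanet and Townsend, 2019), in contrast with the logarithmic rate found here.

We know of no earlier minimax rate for a nonlinear context-specific curve in model (1). Our contributions are that rate, the sharp law for all derivative orders, and the construction that proves both lower bounds.

## 5. Theoretical Properties

We begin with the qualitative picture. Roughness of the covariate takes the place of overlap.

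**Proposition 1 (Identification).** *Let $d=1$, let $\mathcal C$ be any metric space, possibly infinite, and let $Z$ be continuous. The map $m\mapsto(m_c(Z(c)))_{c\in\mathcal C}$ is injective on $\mathcal A$ if and only if there is no open ball on which $Z$ is $\alpha$-Hölder.*

The proof is in Appendix A.2. Some rigidity in $z$, such as analyticity, is needed to recover the whole curve. In $\mathcal M_s$, a bump supported away from the graph of $Z$ changes the curve without changing the data.

### 5.1 Assumptions

Fix $A\ge1$, $b\ge0$ and $q>0$. Write $\Lambda(h)=\log(e/h)$ and $\underline h=An^{-1/q}(\log n)^b$.

**Assumption 1 (Context geometry).** The diameter of $\mathcal C$ is at most one, and its minimum distance $\Delta$ is at least $n^{-A}$. For all $c$ and $\underline h\le h\le1$,
$$A^{-1}nh^q\le|B(c,h)|\le Anh^q.$$

**Assumption 2 (Continuity of the covariates).** Whenever $\rho(c,c')\le h\le1$,
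$$|Z_l(c)-Z_l(c')|\le Ah^{\nu_l}\Lambda(h)^b,\qquad l=1,\dots,d.$$

**Assumption 3 (Roughness of the covariates).** Let $H_h=\operatorname{diag}(h^{\nu_1},\dots,h^{\nu_d})$. For all $c$ and $\underline h\le h\le1$, the vectors $x_{c'}=H_h^{-1}(Z(c')-Z(c))$ satisfy
$$G(c,h):=\frac1{|B(c,h)|}\sum_{c'\in B(c,h)}r_p(x_{c'})r_p(x_{c'})^\top\succeq A^{-1}(\log n)^{-b}I_M.$$

Section 6 gives examples. All rate statements are for sufficiently large $n$. Constants, written $L$ or hidden in $\lesssim$, may depend on $A,b,q,d,p,\alpha,\nu_l,R,\sigma$ and on any order, smoothness index or shift fixed in the statement. They do not depend on $n$, the design, $c^\star$ or $\omega$.

### 5.2 Bias and Variance

**Lemma 1 (One fit).** *Under Assumptions 1–3, there is a number $1\le J\le L(\log n)^{Lb}$, independent of $\lambda$ and $s$, such that the following hold for $\underline h\le h\le1$ and $0\le l\le d$.*

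*(i) The operator norm of $D_{l,h}$ on both $\ell^2$ and $\ell^\infty$ is at most $Jh^{-\nu_l}$. Each row of $D_{0,h}$ has Euclidean norm at most $J(nh^q)^{-1/2}$.*

*(ii) If $m\in\mathcal M_s$ and $s\ge|\lambda|+p+1$, then $\|D_{l,h}g_\lambda-g_{\lambda+e_l}\|_\infty\le Jh^{\alpha-\nu_l}$.*

The proof is in Appendix A.3.

**Proposition 2 (Risk of the cascade).** *Under Assumptions 1–3, let $k=|\gamma|$, $m\in\mathcal M_{k+p+1}$ and $\underline h\le h_0\le1$. For every $c$,*

$$|\mathbb E\hat g_\gamma(c)-g_\gamma(c)|\le(2J)^{k+1}h_\gamma^\alpha,\qquad \operatorname{Var}\{\hat g_\gamma(c)\}^{1/2}\le\frac{\sigma J^{k+1}h_\gamma^\alpha}{\big(nh_0^{2\alpha+q\theta_\gamma}\big)^{1/2}}.$$

*Proof.* At the $j$th vertex $\lambda$ of the path, put $x_j=h_\lambda^{-\alpha}\|\mathbb E\tilde g_\lambda-g_\lambda\|_\infty$. Then $x_0=0$, and Lemma 1 and (2) give $x_{j+1}\le J(x_j+1)$. The final intercept fit obeys the same recursion. This proves the bias bound.

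The estimate is linear in $Y$. By Lemma 1(i), its weight vector has Euclidean norm at most $J^{k+1}(nh_\gamma^q)^{-1/2}\prod h_\lambda^{-\nu_l}$, with the product taken over the steps of the path. By (2), this product telescopes to $(h_\gamma/h_0)^\alpha$. ∎

### 5.3 Hidden Responses

The lower bounds need a response with a prescribed coefficient of high order that is almost zero on the data. The constants in the next lemma are explicit because we will let the order grow. Losing a fixed factor at each order would change the exponent in Theorem 2.

**Lemma 2 (Hidden responses).** *Suppose that $\mathcal C$ has diameter at most one, Assumption 2 holds, and $R=\pi/4$. Given $\gamma$, put $k=\max(1,|\gamma|)$, $N=\prod_l(\gamma_l+1)$ and $E=16dkA$. Let $(h_\lambda)_{\lambda\le\gamma}$ be any radii with $0<h_\lambda\le h:=h_\gamma\le1$ such that*

$$\xi:=E\Lambda(h)^bh^{\nu_*}\le1,\qquad E\Lambda(h_\lambda)^b\,h_{\lambda+e_l}^\alpha\le h_\lambda^{\alpha-\nu_l}\quad(l\ge1,\ \lambda+e_l\le\gamma). \tag{5}$$

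*Let $\psi:\mathcal C\to[0,h^\alpha]$ satisfy $[\psi]\le1$. Then there are $\zeta:\mathcal C\to\mathbb R^d$ and real functions $\beta_\lambda$, with $\beta_\gamma=\psi$, for which*

$$f_c(z)=\sum_{\lambda\le\gamma}\beta_\lambda(c)\{\tanh(z-\zeta(c))\}^\lambda$$

*has the following properties:*

*(a) $|Z_l-\zeta_l|\le\xi/(8dk)$ and $|\beta_\lambda|\le\xi^{|\gamma-\lambda|}\psi$ at every context;*

*(b) $f/(2N)\in\mathcal A$;*

*(c) $|f_c(Z(c))|\le h_0^\alpha$ at every context.*

The proof is in Appendix A.4. It runs the cascade backwards: each lower coefficient cancels the trace of the higher ones down to a finer scale.

### 5.4 Minimax Rates

**Theorem 1 (Derivatives of every order).** *Suppose that Assumptions 1–3 hold and $\sigma>0$. Fix $\gamma$, and let $\mathcal F$ be $\mathcal A$ or $\mathcal M_s$ with a fixed $s\ge|\gamma|+p+1$. If $2\alpha+q\theta_\gamma<q$, assume also that $\Delta\ge n^{-1/q}/A$. Put*

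$$\epsilon_n=n^{-\alpha\theta_\gamma/\max(q,\;2\alpha+q\theta_\gamma)}.$$

*Then, for every $c^\star\in\mathcal C$,*

$$(\log n)^{-Lb}\,\epsilon_n\ \lesssim\ \mathcal R_n\big(g_\gamma(c^\star),\mathcal F\big)\ \lesssim\ (\log n)^{Lb}\,\epsilon_n.$$

*The cascade (3) with $h_0=\max\{\underline h,\,n^{-1/(2\alpha+q\theta_\gamma)}\}$ attains the upper bound.*

The proof is in Appendix A.5. When $b=0$, the bounds match up to constants.

**Theorem 2 (The whole response curve).** *Suppose that Assumptions 1–3 hold and $\sigma\ge0$. Fix $t\in\mathbb R^d\setminus\{0\}$ and put*

$$\kappa=\min_{l:\,t_l\ne0}\ \frac{\log\coth(\pi|t_l|/4R)}{\log\{\alpha/(\alpha-\nu_l)\}}.$$

*Then, for every probability vector $\omega$,*

$$(\log n)^{-\kappa}(\log\log n)^{-L}\ \le\ \mathcal R_n(\tau_{t,\omega},\mathcal A)\ \le\ (\log n)^{-\kappa}(\log\log n)^{L}.$$

*The estimator (4) attains the upper bound. The lower bound holds under each fixed error law, including $\varepsilon\equiv0$.*

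The proof is in Appendix A.6. The theorem has three consequences.

- **Consistency without overlap.** Since $\kappa>0$ for every $t$, the point target is estimable at every covariate value, including values outside the range of the data.
- **No gain from averaging.** The population shift effect has the same exponent as the effect at a single context.
- **No dependence on noise or dimension.** Neither $\sigma$ nor $q$ enters $\kappa$. They affect the power of $n$ at the start of the cascade, which changes the number of recoverable orders by only a bounded amount.

### 5.5 The Limit of a Single Fit

**Proposition 3 (Inconsistency beyond order $\alpha/\nu$).** *Let $d=1$, suppose that Assumptions 1 and 2 hold, and fix an integer $k>\alpha/\nu_1$. Write $z^\star=Z(c^\star)$. Let $\hat\tau=\sum_cw(c)Y(c)$ have nonrandom weights that vanish unless $|Z(c)-z^\star|\le H$, where $H\le1$. Suppose that, for some $S\ge1$,*

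$$\sum_cw(c)(Z(c)-z^\star)^k=k!,\qquad \sum_c|w(c)|\le SH^{-k}.$$

*Then there is an $m\in\mathcal A$ that does not depend on $z$ and for which $\mathbb E\hat\tau\gtrsim S^{1-k}$.*

The proof is in Appendix A.7. The GC-LPR estimate $k!\hat\beta_k$ satisfies these conditions with bounded $S$ if $K_0$ is supported in $[-1,1]$ and the rescaled, weight-normalized Gram matrix has eigenvalues bounded away from zero. Within this class, no context kernel or bandwidth gives uniform consistency.

## 6. Applications

### 6.1 Gaussian Covariate Fields

Assumption 1 holds for grids and for quasi-uniform samples from Ahlfors $q$-regular spaces, such as compact manifolds and finite metric graphs. By Chernoff's bound and a union bound over pairs, it also holds with high probability for i.i.d. samples from an Ahlfors regular measure, with $b\ge1/q$.

**Proposition 4 (Gaussian covariates).** *Suppose that Assumption 1 holds. Let $Z$ be a centered Gaussian field such that, for a constant $A_0$ and all $c,c',l$ and $0<h\le1$,*

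$$\mathbb E(Z_l(c)-Z_l(c'))^2\le A_0\rho(c,c')^{2\nu_l},\qquad \operatorname{Cov}\big(H_h^{-1}Z(c)\mid Z(c'):\rho(c,c')>h\big)\succeq A_0^{-1}I_d.$$

*For every $\delta>0$, there are $A$ and $b$, independent of $n$, for which Assumptions 1–3 hold with probability at least $1-\delta$ for all large $n$.*

The proof is in Appendix A.8. The second condition is strong local nondeterminism (Pitt, 1978). Both conditions hold for independent Matérn fields of smoothness $\nu_l<1$ on bounded Euclidean domains (Xiao, 2007).

For instance, take planar locations, a covariate with exponential covariance, and Lipschitz dependence on location. Then $q=2$, $\nu=1/2$ and $\alpha=1$. Up to the factors in the theorems, the minimax errors are as follows.

| Target | Minimax error |
|---|---|
| Fitted value | $n^{-1/4}$ |
| Slope | $n^{-1/6}$ |
| Curvature | $n^{-1/10}$ |
| Derivative of order $k$ | $n^{-1/(2^{k+1}+2)}$ |
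| Response after a shift $t$ | $(\log n)^{-\log_2\coth(\pi\lvert t\rvert/4R)}$ |

### 6.2 Nested Categorical Strata

Let a context be a sequence $c=(c^1,\dots,c^D)$ of labels in $\{0,\dots,p\}^d$. Put $\rho(c,c')=2^{1-j}$, where $j$ is the first level at which the sequences differ. Let $Z_l(c)=\sum_j2^{-j\nu_l}c^j_l$.

Assumptions 1 and 2 hold with $q=d\log_2(p+1)$, $b=0$ and $\Delta=2n^{-1/q}$. Inside a ball, vary the first free level and hold the deeper levels fixed. The vectors $x_{c'}$ then run over a bounded product grid with $p+1$ points per axis and mesh bounded below. No nonzero polynomial of degree at most $p$ vanishes on such a grid, so compactness gives Assumption 3 with $b=0$. Here Theorem 1 is sharp up to constants.

## 7. Conclusion

A rough covariate field determines an analytic context-specific response curve even when each context is seen at one covariate value. Each additional derivative multiplies the stability exponent by $1-\nu/\alpha$. This gives polynomial rates at every fixed order and an explicit logarithmic rate for the whole curve. Repeated GC-LPR fits of one fixed degree attain all of these rates.

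Several questions remain. We have not determined the power of $\log\log n$ in Theorem 2, and the estimator uses the class parameters $\alpha$ and $R$. We have also not treated Euclidean contexts with $\alpha>1$, or the derivative rates for unseparated designs when $2\alpha+q\theta_\gamma<q$.

## Appendix A. Proofs

### A.1 Notation and Setup

Rescaling the covariates changes only constants, so we take $R=\pi/4$ and $\varphi=\tanh$. On the strip, $|\tanh|\le1$ and $|\tanh'|=|1-\tanh^2|\le2$. On the real line, $|\tanh'|\le1$. When a pair $c,c'$ is fixed, we write $\rho$ for $\rho(c,c')$. We write $x\vee y$ for the maximum.

We use a variant of the envelope of McShane (1934).

**Lemma 3 (Hölder approximation).** *Suppose that $|F(c)-F(c')|\le K\rho^\alpha+\eta$ for all $c,c'$. Then there is a function $\beta$ with $[\beta]\le K$, $|\beta|\le|F|$ and $|F-\beta|\le2\eta$.*

*Proof.* Put $\beta^0(c)=\min_{c'}\{F(c')+K\rho(c,c')^\alpha\}$. Since $\rho^\alpha$ is a metric, $[\beta^0]\le K$. The hypothesis gives $F-\eta\le\beta^0\le F$. Take $\beta=\operatorname{sign}(\beta^0)(|\beta^0|-\eta)_+$. ∎

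### A.2 Proof of Proposition 1 (Identification)

Suppose that $Z$ is $\alpha$-Hölder on the open ball of radius $h$ about $c_0$. Then a small multiple of
$$(h^\alpha-\rho(c,c_0)^\alpha)_+\tanh(z-Z(c))$$
is a nonzero element of $\mathcal A$ that vanishes on the graph of $Z$.

Conversely, let $f\ne0$ be a difference of two elements of $\mathcal A$ that vanishes on the graph. By analyticity, there is a least $k\ge1$ such that $\partial^kf_{c_0}(Z(c_0))\ne0$ for some $c_0$. The function $F=\partial^{k-1}f$ vanishes on the graph. By continuity, $|\partial F|\ge\eta>0$ near $(c_0,Z(c_0))$. For $c,c'$ near $c_0$, the mean value theorem and Cauchy's estimates give

$$\eta|Z(c)-Z(c')|\le|F_c(Z(c'))-F_c(Z(c))|=|F_c(Z(c'))-F_{c'}(Z(c'))|\le2(k-1)!\,R^{1-k}\rho^\alpha.$$

So $Z$ is $\alpha$-Hölder near $c_0$. ∎

### A.3 Proof of Lemma 1 (One fit)

The $(c,c')$ entry of $D_{l,h}$ vanishes unless $c'\in B(c,h)$. In that case it equals

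$$h^{-\nu_l}\,|B(c,h)|^{-1}\,\big(G(c,h)^{-1}r_p(x_{c'})\big)_{e_l}.$$

Since $\Lambda(\underline h)\lesssim\log n$, Assumption 2 gives $\|x_{c'}\|\lesssim(\log n)^b$. By Assumptions 1 and 3, every entry is at most $L(\log n)^{Lb}h^{-\nu_l}/(nh^q)$ in absolute value. Each row and each column has at most $Anh^q$ nonzero entries. This gives the row bound and the operator bounds on $\ell^1$ and $\ell^\infty$. The $\ell^2$ operator norm is at most the geometric mean of these two norms, which proves (i).

For (ii), let $c'\in B(c,h)$. Then $|g_\lambda(c')-\partial^\lambda m_c(Z(c'))|\le h^\alpha$. Taylor's theorem and $(p+1)\nu_*\ge\alpha$ give

$$\Big|g_\lambda(c')-\sum_{|\mu|\le p}\frac{g_{\lambda+\mu}(c)}{\mu!}(Z(c')-Z(c))^\mu\Big|\lesssim(\log n)^{(p+1)b}h^\alpha,$$

with a constant independent of $\lambda$ and $s$. The fit reproduces this polynomial exactly, and its coefficient of index $e_l$ is $g_{\lambda+e_l}(c)$. Apply the $\ell^\infty$ bound to the remainder and enlarge $J$. ∎

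### A.4 Proof of Lemma 2 (Hidden responses)

**Step 1: centering the covariate.** Since $\Lambda$ is decreasing, Assumption 2 implies

$$|Z_l(c)-Z_l(c')|\le A\Lambda(r)^b(\rho\vee r)^{\nu_l}\qquad(0<r\le1). \tag{A.1}$$

Put $\eta_l=A\Lambda(h)^bh^{\nu_l}\le\xi/(16dk)$. At $r=h$, the right side of (A.1) is at most $\eta_l+\eta_lh^{-\alpha}\rho^\alpha$. Lemma 3 gives $\zeta_l$ with

$$[\zeta_l]\le\eta_lh^{-\alpha},\qquad |Z_l-\zeta_l|\le2\eta_l\le\xi/(8dk).$$

Let $U=\tanh(Z-\zeta)$, so that $|U_l|\le2\eta_l$. For a pair $c,c'$, put $\delta=U(c')-U(c)$. Then $|\delta_l|\le4\eta_l\le1/(4dk)$. Moreover,

$$|\delta_l|\le4A\Lambda(r)^b(\rho\vee r)^{\nu_l}\qquad(0<r\le h).$$

For $\rho\ge h$, this follows from $|\delta_l|\le4\eta_l$. For $\rho<h$, it follows from (A.1) and $|\zeta_l(c)-\zeta_l(c')|\le\eta_l(\rho/h)^{\nu_l}$.

Take $r=h_\lambda$ and use (5). Together with $4dk|\delta_l|\le1$, this yields

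$$4dk\,|\delta_l|\,(\rho\vee h_{\lambda+e_l})^\alpha\le(\rho\vee h_\lambda)^\alpha\qquad(\lambda+e_l\le\gamma).$$

Iterating along a path from $\lambda+\mu$ down to $\lambda$ gives

$$(4dk)^{|\mu|}\,|\delta^\mu|\,h_{\lambda+\mu}^\alpha\le(\rho\vee h_\lambda)^\alpha\qquad(\lambda+\mu\le\gamma). \tag{A.2}$$

**Step 2: choosing the coefficients.** Sums over $\mu$ now run over $0\ne\mu\le\gamma-\lambda$. Since $\binom{\lambda+\mu}{\mu}\le k^{|\mu|}/\mu!$,

$$\sum_\mu\binom{\lambda+\mu}{\mu}(4dk)^{-|\mu|}\le e^{1/4}-1\le\tfrac12. \tag{A.3}$$

Define

$$Q_\lambda(c,u)=\sum_\mu\binom{\lambda+\mu}{\mu}\beta_{\lambda+\mu}(c)u^\mu,\qquad F_\lambda(c)=Q_\lambda(c,U(c)),\qquad v_\lambda=\beta_\lambda+F_\lambda.$$

Thus $v_\lambda(c)$ is the Taylor coefficient of order $\lambda$, at $U(c)$, of the polynomial $u\mapsto\sum_{\lambda'\le\gamma}\beta_{\lambda'}(c)u^{\lambda'}$. The function $F_\lambda$ involves only coefficients of order higher than $\lambda$. We choose the $\beta_\lambda$ by downward induction on $|\lambda|$ so that

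$$[\beta_\lambda]\le1,\qquad |v_\lambda|\le h_\lambda^\alpha,\qquad |\beta_\lambda|\le\xi^{|\gamma-\lambda|}\psi. \tag{A.4}$$

These hold for $\beta_\gamma=v_\gamma=\psi$. Suppose that they hold above $\lambda$. The first bound in (A.4), the bound on $U$, and (A.3) give

$$|Q_\lambda(c',U(c'))-Q_\lambda(c,U(c'))|\le\tfrac12\rho^\alpha.$$

The exact Taylor formula, the second bound in (A.4), (A.2) and (A.3) give

$$|Q_\lambda(c,U(c'))-Q_\lambda(c,U(c))|=\Big|\sum_\mu\binom{\lambda+\mu}{\mu}v_{\lambda+\mu}(c)\,\delta^\mu\Big|\le\tfrac12(\rho\vee h_\lambda)^\alpha.$$

Hence $|F_\lambda(c)-F_\lambda(c')|\le\rho^\alpha+\frac12h_\lambda^\alpha$. Lemma 3, applied to $-F_\lambda$, gives a $\beta_\lambda$ that satisfies the first two bounds in (A.4). The third follows from (A.3):

$$|\beta_\lambda|\le|F_\lambda|\le\sum_\mu\binom{\lambda+\mu}{\mu}\Big(\frac{\xi}{8dk}\Big)^{|\mu|}\xi^{|\gamma-\lambda-\mu|}\psi\le\xi^{|\gamma-\lambda|}\psi.$$

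This proves (a). Since $f_c(Z(c))=v_0(c)$, it also proves (c).

**Step 3: membership in the class.** On $\Omega$, each of the $N$ terms of $f$ has modulus at most one. Its Hölder seminorm in $c$ is at most

$$[\beta_\lambda]+h^\alpha\cdot2k\max_l[\zeta_l]\le1+2k\max_l\eta_l\le2.$$

This proves (b). ∎

**Exact vanishing.** Suppose in addition that $h_0\le\Delta$. Then $|v_0|\le1$ and $[v_0]\le2$ by (c). Therefore

$$\bar f_c(z)=\frac{f_c(z)-v_0(c)}{2N+2}\quad\text{satisfies}\quad\bar f\in\mathcal A,\qquad \bar f_c(Z(c))=0\ \text{ for all }c. \tag{A.5}$$

The responses $\bar f$ and $-\bar f$ generate the same data. So every estimator of a linear target $\tau$ has root mean squared error at least $|\tau(\bar f)|$ under one of them, whatever the error law.

### A.5 Proof of Theorem 1 (Derivatives of every order)

Since $\mathcal A$ lies in a constant multiple of $\mathcal M_s$, it suffices to prove the upper bound on $\mathcal M_s$ and to construct the hypotheses for the lower bound in $\mathcal A$. The upper bound is Proposition 2 with the stated $h_0$.

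For the lower bound, put

$$\ell=n^{-1/\max(q,\,2\alpha+q\theta_\gamma)},\qquad T=L_1(\log n)^{b/\nu_*},\qquad h_\lambda=\ell^{\theta_\lambda}/T.$$

Then $h_\lambda\le h:=h_\gamma$ and $h^\alpha=\epsilon_nT^{-\alpha}$. The second condition in (5) reads $E\Lambda(h_\lambda)^b\le T^{\nu_l}$, and $\Lambda(h_\lambda)\le(2/q)\log n$ for large $n$. A large constant $L_1\ge A$ therefore ensures (5) and makes $\xi$ smaller than any prescribed constant.

Apply Lemma 2 with $\psi(c)=(h^\alpha-\rho(c,c^\star)^\alpha)_+$. By (a), $f_c=0$ outside $B(c^\star,h)$, and

$$\sup_{w\in\Omega}\big|f_{c^\star}(Z(c^\star)+w)-h^\alpha(\tanh w)^\gamma\big|\le(N+1)\,\xi h^\alpha.$$

The derivative of order $\gamma$ of $(\tanh w)^\gamma$ at zero is $\gamma!$. For small $\xi$, Cauchy's estimates give $\partial^\gamma f_{c^\star}(Z(c^\star))\ge h^\alpha/2$.

Suppose first that $2\alpha+q\theta_\gamma\ge q$. Then $h\ge\underline h$ for large $n$, because $\theta_\gamma/(2\alpha+q\theta_\gamma)<1/q$. By Assumption 1 and (c),

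$$\sum_cf_c(Z(c))^2\le Anh^qh_0^{2\alpha}\le An\,\ell^{2\alpha+q\theta_\gamma}=A.$$

With independent $N(0,\sigma^2)$ errors, the hypotheses $0$ and $f/(2N)$ have Kullback–Leibler divergence at most $K=A/(2\sigma^2)$. Every test between them has maximal error probability at least $e^{-K}/4$ (Tsybakov, 2009, Theorem 2.2). Hence the risk is $\gtrsim h^\alpha$.

If instead $2\alpha+q\theta_\gamma<q$, then $\gamma\ne0$ and $h_0=n^{-1/q}/T\le\Delta$. Subtracting $v_0$ does not affect $\partial^\gamma f$, so (A.5) gives the same bound. ∎

### A.6 Proof of Theorem 2 (The whole response curve)

**Upper bound.** By Minkowski's inequality, it suffices to treat a single context $c$. The function $u\mapsto m_c(Z(c)+\operatorname{artanh}u)$ is holomorphic and bounded by one on the unit polydisc. Its Taylor coefficients are

$$F_\gamma=\sum_{\lambda\le\gamma}a_{\gamma\lambda}\,g_\lambda(c)/\lambda!,\qquad |F_\gamma|\le1,$$

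and $m_c(Z(c)+t)=\sum_\gamma F_\gamma(\tanh t)^\gamma$. The series of $\operatorname{artanh}$ has nonnegative coefficients and $\operatorname{artanh}(1/2)<1$, so $0\le a_{\gamma\lambda}\le2^{|\gamma|}$.

The set $\Gamma_n$ is downward closed, and its elements satisfy $|\gamma|\lesssim\log\log n$. Our choice of $h_0$ gives $h_0\ge\underline h$ and $nh_0^{2\alpha+q\theta_\lambda}\ge1$. Apply Proposition 2, using linearity and $\mathcal A\subset s!(4/\pi)^s\mathcal M_s$ with $s=|\lambda|+p+1$. Uniformly over $\lambda\in\Gamma_n$,

$$\big\{\mathbb E(\hat g_\lambda(c)-g_\lambda(c))^2\big\}^{1/2}\le\exp\Big\{L(\log\log n)^2-\frac{\alpha}{2\alpha+q}(\log\log n)^3\Big\}.$$

The total estimation error in (4) is therefore smaller than every power of $1/\log n$.

For the truncation error, the definition of $\kappa$ gives $|\tanh t_l|\le(1-\nu_l/\alpha)^\kappa$ for all $l$. Hence $|(\tanh t)^\gamma|\le\theta_\gamma^\kappa$. At most $L(1+x)^d$ indices have $\theta_\gamma\ge e^{-x}$. Put $\vartheta=(\log\log n)^3/\log n$, and group the omitted indices according to $e^{-j-1}\vartheta\le\theta_\gamma<e^{-j}\vartheta$. Then

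$$\sum_{\gamma\notin\Gamma_n}\theta_\gamma^\kappa\lesssim\vartheta^\kappa\sum_{j\ge0}e^{-j\kappa}\big(2+j+\log(1/\vartheta)\big)^d\lesssim(\log n)^{-\kappa}(\log\log n)^{3\kappa+d}.$$

**Lower bound.** Let $l$ attain the minimum that defines $\kappa$. Put $a=1-\nu_l/\alpha$ and $u=\tanh t_l$, so that $|u|=a^\kappa$. We apply Lemma 2 with

$$\gamma=ke_l,\qquad k=\Big\lceil\frac{\log\log n}{\log(1/a)}\Big\rceil.$$

Write $h_j$ and $\beta_j$ for $h_{je_l}$ and $\beta_{je_l}$. For a large constant $L_1$, set

$$D=L_1\log k,\qquad y_j=a^{j-k}\ge1,\qquad h_j=\exp\{-D(y_j+\sqrt{y_j})\}\qquad(0\le j\le k).$$

These radii increase to $h=k^{-2L_1}$. After taking logarithms, the second condition in (5) becomes

$$\alpha D(\sqrt a-a)\sqrt{y_j}\ \ge\ \log(16dkA)+b\log\Lambda(h_j).$$

Since $\Lambda(h_j)\le3Dy_j$, the right side is at most $\{\log(16dkA)+b\log(3D)+2b\}\sqrt{y_j}$. So the condition holds for all $j$ when $L_1$ and $n$ are large. If also $2L_1\nu_*>1$, then

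$$\xi=16dkA(1+2D)^b\,k^{-2L_1\nu_*}\longrightarrow0.$$

Finally, $y_0\ge\log n$ gives $h_0\le n^{-D}\le\Delta$ for large $n$.

Take $\psi\equiv h^\alpha$, and put $u_c=\tanh(t_l+Z_l(c)-\zeta_l(c))$. By (a), $|u_c-u|\le\xi/(8k)$. Hence $u_c^k=u^k(1+o(1))$ uniformly in $c$. Again by (a),

$$\Big|\sum_{j<k}\beta_j(c)u_c^j\Big|\le h^\alpha|u_c|^k\sum_{i\ge1}\Big(\frac{\xi}{|u_c|}\Big)^i=o(h^\alpha|u|^k).$$

Also $|u|^k=a^{\kappa k}\ge(a/\log n)^\kappa$, so $|v_0(c)|\le n^{-\alpha D}=o(h^\alpha|u|^k)$. The function in (A.5) therefore satisfies

$$\bar f_c(Z(c)+t)=\frac{h^\alpha u^k}{2k+4}\,(1+o(1))\qquad\text{uniformly in }c.$$

The leading term does not depend on $c$, so it survives averaging by any $\omega$:

$$|\tau_{t,\omega}(\bar f)|\gtrsim k^{-1-2\alpha L_1}(\log n)^{-\kappa}.$$

Since $k\lesssim\log\log n$, the lower bound follows from (A.5). ∎

### A.7 Proof of Proposition 3 (Inconsistency beyond order $\alpha/\nu$)

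Since $\alpha/k<\nu_1$, Assumption 2 gives $|Z(c)-Z(c')|\le A'\rho^{\alpha/k}$ for a constant $A'\ge1$. Clip $(Z-z^\star)/H$ to $[-1,1]$, and let $F$ be the $k$th power of the result. Put $\eta=1/(4S)$. Using $x\le\eta+\eta^{1-k}x^k$ for $x\ge0$, we get

$$|F(c)-F(c')|\le kA'\rho^{\alpha/k}/H\le\eta+K\rho^\alpha,\qquad K=(kA'/H)^k(4S)^{k-1}\ge1.$$

Lemma 3 gives $\beta$ with $[\beta]\le K$, $|\beta|\le1$ and $|F-\beta|\le1/(2S)$. The conditions on $w$ imply

$$\sum_cw(c)\beta(c)\ge k!\,H^{-k}-\tfrac12H^{-k}\ge\tfrac12H^{-k}.$$

The response $m_c(z)=\beta(c)/K$ lies in $\mathcal A$ and has $\mathbb E\hat\tau\ge\frac12(kA')^{-k}(4S)^{1-k}$. ∎

### A.8 Proof of Proposition 4 (Gaussian covariates)

**Continuity.** The $h$-packing number of $\mathcal C$ is at most $A(2/h)^q$ when $h\ge2\underline h$, and it is always at most $n$. Its logarithm is therefore $\lesssim\Lambda(h)$ for all $h\le1$. Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) gives

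$$\mathbb E\max_{\rho(c,c')\le h}|Z_l(c)-Z_l(c')|\lesssim\int_0^{h^{\nu_l}}\Lambda(x^{1/\nu_l})^{1/2}\,dx\lesssim h^{\nu_l}\Lambda(h)^{1/2}.$$

The numbers $\Lambda(2^{-j})^{-3/2}$ are summable. By Markov's inequality and a union bound over dyadic $h$, Assumption 2 holds with exponent $2$ and a constant $A_1\ge1$, except on an event of probability $\delta/2$.

**Separated tuples.** It suffices to prove Assumption 3 for dyadic radii, since rounding $h$ down changes $H_h$ and the ball size by bounded factors. Fix $c$ and a dyadic $h$. Let $N'=\lceil4\log_2n\rceil$ and $r=h/(L_1\log n)^{1/q}$, and suppose that $r\ge\underline h$.

Take a maximal subset of $B(c,h/2)$ that contains $c$ and has pairwise distances greater than $3r$. By Assumption 1, it has at least $A^{-2}(h/6r)^q\ge MN'+1$ points when $L_1$ is large. Choose $MN'$ of them other than $c$. The balls of radius $r$ about these points are disjoint, lie in $B(c,h)$, and each contain at least $nr^q/A$ contexts.

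Taking one context from each ball, we form at least $nr^q/A$ disjoint tuples $(c_1,\dots,c_{MN'})$. In each tuple, the points are more than $r$ from one another and from $c$.

**One tuple.** Put $x_i=H_h^{-1}(Z(c_i)-Z(c))$. Given $Z(c)$ and $x_1,\dots,x_{i-1}$, the vector $x_i$ has a density bounded by $L(h/r)^d$, by local nondeterminism. On the continuity event, $\|x_i\|_\infty\le T:=A_1\Lambda(h)^2$.

Brudnyi and Ganzburg (1973) proved that, for a polynomial $P$ of degree at most $p$ and a measurable subset $V$ of a convex body $V_0\subset\mathbb R^d$,

$$\sup_{V_0}|P|\le\big(4d\,|V_0|/|V|\big)^p\sup_V|P|.$$

If $P$ has a unit coefficient vector, then $\sup_{[-T,T]^d}|P|\gtrsim1$. So the conditional probability of $\{\|x_i\|_\infty\le T,\ |P(x_i)|\le\eta\}$ is $\lesssim(Th/r)^d\eta^{1/p}$. This is at most $1/2$ for $\eta=(\log n)^{-L_2}$ with $L_2$ large.

Split the tuple into $M$ blocks of length $N'$. At the start of each block, choose a unit coefficient vector orthogonal to the vectors $r_p(x_i)$ selected so far, and let $P$ be the corresponding polynomial. Select the first index in the block with $\|x_i\|_\infty>T$ or $|P(x_i)|>\eta$. All $M$ selections succeed except with probability $M2^{-N'}\le Mn^{-4}$.

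On the continuity event, each selected vector has norm $\lesssim T^p$ and lies at distance at least $\eta$ from the span of its predecessors. Their determinant is thus at least $\eta^M$ in absolute value, and their least singular value is at least $(\log n)^{-L}$.

**All tuples.** Over all $c$ and dyadic $h$ there are $O(n^2\log n)$ tuples, so with probability tending to one every selection succeeds. Summing over the disjoint tuples in $B(c,h)$ gives

$$G(c,h)\succeq A^{-2}(r/h)^q(\log n)^{-2L}I_M.$$

Enlarging $A$ and $b$ absorbs this factor and the restriction $r\ge\underline h$, and it preserves Assumptions 1 and 2. ∎
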